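# Direct Integrals of Degree Proportional to $n^2$ over the Unitary Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integral over $U(n)$ of a product of $p$ squared moduli of matrix elements, in the limit $p/n^2\to\alpha>0$. When $\alpha$ is below an absolute constant, almost every such integral agrees, up to a factor $e^{o(n^2)}$, with the integral of the same monomial over a hypersphere in $n^2$ complex dimensions. When $\alpha$ is large, the agreement fails by a factor exponential in $n^2$ for almost all choices of the indices. The first result rests on an exact formula for the limiting free energy of the Haar measure weighted element by element. That formula holds for smooth phase-invariant potentials with small second and bounded third derivatives. It also gives the large deviation rate for the empirical law of all $n^2$ elements, at the corresponding perturbations of the Gaussian law.

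## I. Introduction

The integral
$$D(M)=\int (dU)\,|U_{i_1j_1}|^2\cdots|U_{i_pj_p}|^2=\int (dU)\prod_a|U_a|^{2m_a}\tag{1}$$
over the normalized Haar measure of $U(n)$ is called a *direct integral* by Aubert and Lam [1]. Here $a=(i,j)$ runs over the $N=n^2$ positions in the matrix. The array of multiplicities $M=(m_a)$ is the *diagram* of the integral, and $p=\sum_am_a$ is its degree. Unitarity places $U$ on the sphere $\sum_a|z_a|^2=n$ in $\mathbb C^N$, and the average of the same monomial over that sphere is
$$S(M)=\frac{n^p\prod_a m_a!}{N(N+1)\cdots(N+p-1)}.\tag{2}$$
Aubert and Lam point out this resemblance and warn that it is misleading, since the Haar measure lacks the rotational symmetry of the sphere. We show that it is nevertheless correct to leading exponential order, for almost all diagrams, up to degrees of order $n^2$.

Exact expressions for (1) are available from group theory [2] and from recursions [1,3], but they are hard to use at high degree. Uniform estimates for the Weingarten function give its leading asymptotics for $p=o(n^{2/3})$ [4]. At degree $\alpha n^2$ the integral is instead governed by large deviations of all the matrix elements at once. For the empirical law of the elements, such deviations have been determined, in the orthogonal case, for a fixed number of columns [5] and for blocks with $o(n)$ elements [6]. The small-coupling theory of unitary matrix models [7] treats traces of fixed polynomials, and does not cover general functions of individual elements.

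**Theorem 1.** *There is an absolute constant $\alpha_0>0$ with the following property. Let $p/n^2\to\alpha\in(0,\alpha_0]$, and choose uniformly at random one of the following:*

*(a) the indices $i_1,j_1,\dots,i_p,j_p$;*

*(b) a diagram of degree $p$;*

*(c) a diagram of degree $p$ with all $m_a\le1$.*

*Then $\mathbb E\,|\log(D(M)/S(M))|=o(n^2)$. In particular, with probability tending to one,*
$$D(M)=\frac{\prod_am_a!}{n^p}\,\exp\Big\{-n^2\big[(1+\alpha)\log(1+\alpha)-\alpha\big]+o(n^2)\Big\}.\tag{3}$$

Some diagrams must be excluded. For example, $|U_{11}|^{2p}$ has $D/S=n^{-p}e^{O(n^2)}$. The next theorem shows that an upper bound on $\alpha$ is also necessary in case (a).

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $p/n^2\to\alpha\in[16,\infty)$ and $\sum_a(m_a-\alpha)^2\le2p$, then*
$$\liminf_{n\to\infty}\frac1{n^2}\log\frac{D(M)}{S(M)}\ge\frac18\log\alpha-C.$$
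*In case (a), the condition on $M$ holds with probability tending to one.*

Theorem 1 will be deduced from a result on smooth weights. Let $k=1$ or $2$. Call $f:\mathbb C^k\to\mathbb R$ *weak* if it is smooth, depends only on the moduli $|z^1|,\dots,|z^k|$, has bounded third derivatives, and has a Hessian of operator norm at most $\kappa=10^{-3}$ everywhere. For $\lambda_l>1/10$ put
$$\Lambda_f(\lambda)=\sum_{l=1}^k(\lambda_l-1)+\log\int_{\mathbb C^k}\frac{dz}{\pi^k}\,e^{f(z)-\sum_l\lambda_l|z^l|^2},\qquad \Phi(f)=\min_\lambda\Lambda_f(\lambda).\tag{4}$$

**Theorem 3.** *For every weak $f$,*
$$\lim_{n\to\infty}\frac1{n^2}\log\int(dU^1)\cdots(dU^k)\,\exp\sum_af\big(\sqrt n\,U^1_a,\dots,\sqrt n\,U^k_a\big)=\Phi(f).\tag{5}$$

Write $\gamma$ for the standard complex Gaussian law, $H$ for relative entropy, and $d$ for the Lévy–Prokhorov distance.

**Corollary.** *Let $\mu=e^f\gamma$ be a probability measure on $\mathbb C$, with $f$ weak and $\int|z|^2d\mu=1$. Let $\hat\mu_n$ be the empirical law of the $n^2$ elements of $\sqrt n\,U$, with $U$ Haar distributed. Then*
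$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\Big|\frac1{n^2}\log\mathbb P\big(d(\hat\mu_n,\mu)<\epsilon\big)+H(\mu|\gamma)\Big|=0.$$

The closest earlier work known to us is perturbative. Cugliandolo, Kurchan, Parisi and Ritort [8] found that a matrix model with $\pm1$ elements agrees with a spherical model to all orders at high temperature, and that Hadamard matrices dominate at low temperature; see also [9]. Theorems 1 and 2 follow that picture. Buc-d'Alché and Hiesmayr [10] computed, as a formal series, the free energy for weights on the elements of a randomly conjugated diagonal matrix. They left its convergence open.

Our proof uses no series. We remove the weight from one element, as in the cavity method [11]. Invariance, combined with a second-order Poincaré argument of the kind developed in [12], shows that this element is asymptotically Gaussian. Unitarity then fixes its variance. The passage to individual monomials is a version of Frieze's combination of second moments with concentration [13]. The weight in the second moment need not be weak, and we overcome this by dominating it as a positive definite kernel.

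Sec. II treats the hypersphere. Theorem 3 is proved in Secs. III A to III C, Theorem 1 in Sec. III D, and Theorem 2 in Sec. III E. The standard results we use are stated in Appendix A.

## II. Integration over the Hypersphere

### A. Monomials

A standard Gaussian vector in $\mathbb C^N$ has independent length and direction. Its monomial moment is $\prod_am_a!$, and the $2p$-th moment of its length is $N(N+1)\cdots(N+p-1)$. Dividing gives (2).

Put $\beta=1+\alpha$. If $p/N\to\alpha$, a Riemann sum for $\sum_{j<p}\log(1+j/N)$ gives
$$\log\big(n^pS(M)\big)=\sum_a\log m_a!-N(\beta\log\beta-\alpha)+o(N),\tag{6}$$
with an error that does not depend on $M$.

### B. Weak weights

A weak function has $\nabla f(0)=0$. Hence $|\nabla f(z)|\le\kappa|z|$ and $|f(z)-f(0)|\le\kappa|z|^2/2$.

The function $\Lambda_f$ has a positive definite Hessian. On $[1/2,2]^k$ it differs from $f(0)+\sum_l(\lambda_l-1-\log\lambda_l)$ by less than $0.01$. It therefore has exactly one critical point, which is its minimum. Equivalently, there is exactly one $\lambda$ with all $\lambda_l>1/10$ for which the probability measure
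$$\mu_f(dz)\propto e^{f(z)-\sum_l\lambda_l|z^l|^2}dz\tag{7}$$
satisfies $\int|z^l|^2d\mu_f=1$ for every $l$. By the implicit function theorem,
$$\Phi(0)=0,\qquad\frac d{dt}\Phi(tf)=\int f\,d\mu_{tf}\quad(0\le t\le1).\tag{8}$$
If $e^f\gamma^{\otimes k}$ is already a probability measure with unit second moments, then it equals $\mu_f$, and $\Phi(f)=0$.

The quantity $\Phi(f)$ is the free energy of the sphere. Indeed, the average of $\exp\sum_af(z_a)$ over the spheres $\sum_a|z^l_a|^2=N$ is $e^{N\Phi(f)}\varphi_f/\varphi_0$. Here $\varphi_f$ is the density at $(N,\dots,N)$ of the vector $(\sum_a|z_a^l|^2)_l$, for independent $z_a$ of law $\mu_f$. Both densities are of order $N^{-k/2}$ by the local limit theorem.

## III. Integration over the Unitary Group

The integrands depend only on moduli, so $U(n)$ may be replaced by $SU(n)$. We work on
$$\mathcal G=\{X=\sqrt n\,U:\ U\in SU(n)^k\},$$
with the metric induced by the real Euclidean inner product $\langle\cdot,\cdot\rangle$ on $k$-tuples of matrices. Tuples are multiplied componentwise. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the largest operator norm of a component. Each $X_a$ lies in $\mathbb C^k$. For functions on $\mathcal G$, the symbols $\nabla$, $\nabla^2$ and $\Delta$ are Riemannian.

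Fix a weak $f$, and let $\kappa_3$ bound its third derivative as a trilinear form. Put
$$F(X)=\sum_{a\in\mathcal A}f(X_a),\qquad\nu\propto e^{F}(dU),$$
where $\mathcal A$ consists either of all positions or of all positions except $(1,1)$. Expectation under the probability measure $\nu$ is denoted by $E$.

Let $G(X)$ be the Euclidean gradient of $F$, and put $\rho=\|G\|/\sqrt n$. Since $|G|\le\kappa|X|$, we always have $\rho\le\sqrt n$.

### A. Relations from invariance

#### 1. derivatives

For $A\in\mathfrak{su}(n)^k$, let $\partial_A$ denote differentiation along $t\mapsto Xe^{tA/\sqrt n}$. This curve is a geodesic with velocity $UA$, of length $|A|$. We have $\partial_AF=\langle G,UA\rangle$ and
$$\partial_B\partial_AF=F''(UB,UA)+n^{-1/2}\langle G,UBA\rangle,$$
where primes denote Euclidean derivatives. Therefore
$$|\partial_B\partial_AF|\le(\kappa+\rho)|A||B|.\tag{9}$$

A further derivative $\partial_V$ gives $F'''(UV,UB,UA)$, three terms containing $n^{-1/2}F''$, and the term $n^{-1}\langle G,UVBA\rangle$. For $|A|=|B|=1$ it follows that
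$$|\partial_V\partial_B\partial_AF|\le\kappa_3\max_{a\in\mathcal A}|(UV)_a|+n^{-1/2}(3\kappa+\rho)|V|.\tag{10}$$

We also need two exact formulas for $k=1$. An orthonormal basis of $\mathfrak u(n)$ satisfies $\sum_AA_{ij}\overline{A_{i'j'}}=\delta_{ii'}\delta_{jj'}$. Hence
$$\sum_AA^2=-n,\qquad\sum_A|(UA)_a|^2=1,\qquad\sum_A(UA)_a^2=-U_a^2.$$
The central direction does not move $s=|X_a|^2$. On both $\sqrt n\,U(n)$ and $\sqrt n\,SU(n)$ we thus have
$$\Delta s=2(1-s),\qquad|\nabla s|^2=2s(1-s/n).\tag{11}$$

#### 2. concentration

The bound (9) is useful only where $\rho$ is small. The following lemma shows that the rest of the group is negligible.

**Lemma 1.** *Let $\Omega=\{\rho\le1/8\}$ and $n\ge2$. There is a probability measure $\tilde\nu$ on $\mathcal G$, with expectation $\tilde E$, such that for Lipschitz $\phi$*
$$\operatorname{Var}_{\tilde\nu}\phi\le4\tilde E|\nabla\phi|^2,\qquad\tilde E\Big[\phi^2\log\frac{\phi^2}{\tilde E\phi^2}\Big]\le8\tilde E|\nabla\phi|^2,\tag{12}$$
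*and for bounded $\phi$*
$$\nu(\Omega^c)\le e^{-n},\qquad|E\phi-\tilde E\phi|\le2e^{-n}\sup|\phi|.\tag{13}$$
*Moreover,*
$$E\,e^{|X_a|^2/64}\le C.\tag{14}$$

*Proof.* The compact set $\Omega$ is nonempty, since it contains the point $U=1$. For $X\in\Omega$ define
$$\ell_X(Y)=F(X)+\langle G(X),Y-X\rangle+\tfrac\kappa2|Y-X|^2\ \ge\ F(Y).$$
On $\mathcal G$ the norm $|Y|$ is constant, so $\ell_X(Y)$ is a constant plus $\langle G(X)-\kappa X,Y\rangle$. Consequently
$$\partial_A^2\ell_X\le(\tfrac18+\kappa)|A|^2\le\tfrac14|A|^2$$
at every point of $\mathcal G$.

The function $\tilde F=\min_{X\in\Omega}\ell_X$ is therefore $\frac14$-semiconcave. It satisfies $\tilde F\ge F$, with equality on $\Omega$. Take $\tilde\nu\propto e^{\tilde F}(dU)$. Appendix A2 gives (12), together with the tail bound $e^{-t^2/8}$ for centered 1-Lipschitz functions.

Multiply one component of $X$ on the left by a diagonal matrix in $SU(n)$. This preserves $F$, $\Omega$ and $\tilde F$, and multiplies the corresponding component of $G$ by the same matrix. Hence $\tilde EG=0$ and $\tilde EX=0$.

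For unit vectors $\xi,\eta\in\mathbb C^n$, the function $\operatorname{Re}\xi^\dagger G^l\eta$ is thus centered and $\kappa$-Lipschitz. The unit sphere has a $\frac14$-net with at most $9^{2n}$ points, and $\|G^l\|$ is at most twice the maximum of $\operatorname{Re}\xi^\dagger G^l\eta$ over the net. It follows that
$$\tilde\nu(\Omega^c)\le2\cdot9^{4n}e^{-n/(2048\kappa^2)}\le e^{-n}.$$

Since $\int e^F\le\int e^{\tilde F}$, we have $\nu\ge\tilde\nu$ on $\Omega$. This proves (13).

The tail bound for the at most four real coordinates of $X_a$ gives (14) under $\tilde\nu$. It passes to $\nu$ by (13), because $|X_a|^2\le2n$. ∎

### B. The unweighted element

**Lemma 2.** *Suppose that $\mathcal A$ omits $(1,1)$. Under any subsequential limit of the law of $X_{11}$, the $k$ components are independent, centered, rotation-invariant Gaussians, each of variance at most $8$.*

To prove this, fix a unit vector $h\in\mathbb C^k$ and put $x=\langle h,X_{11}\rangle$. Then $Ex=0$ by phase invariance. Also $|\nabla x|\le1$ and $|\partial_B\partial_Ax|\le n^{-1/2}|A||B|$.

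The operator $L=\Delta+\langle\nabla F,\nabla\,\cdot\,\rangle$ is symmetric in $L^2(\nu)$ and generates a Markov semigroup $P_t$. Put $u_t=P_tx$, and
$$b_t=\max_{|A|=|B|=1}|\partial_B\partial_Au_t|,\qquad d_t=\max_{a\ne(1,1)}|(\nabla u_t)_a|.$$
In the definition of $d_t$, the gradient is regarded as a tuple of matrices. The operator norm of $\nabla^2u_t$ is at most $b_t$.

Fix $T<\infty$. In this subsection $0\le t\le T$, and constants may depend on $T$ and $f$. We show first that $b_t$ is small, and then that this makes $x$ Gaussian.

#### 1. evolution of the derivatives

Each $\partial_A$ generates isometries. It therefore commutes with $\Delta$ and obeys the product rule on $\langle\nabla\cdot,\nabla\cdot\rangle$. This gives
$$(\partial_t-L)\partial_Au_t=\langle\nabla\partial_AF,\nabla u_t\rangle,$$
$$(\partial_t-L)\partial_B\partial_Au_t=\langle\nabla\partial_BF,\nabla\partial_Au_t\rangle+\langle\nabla\partial_AF,\nabla\partial_Bu_t\rangle+\langle\nabla\partial_B\partial_AF,\nabla u_t\rangle.$$
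By Duhamel's formula, (9) and (10), we have pointwise
$$|\nabla u_t|\le1+\int_0^tP_{t-t'}\big[(\kappa+\rho)|\nabla u_{t'}|\big]dt',$$
$$b_t\le n^{-1/2}+\int_0^tP_{t-t'}\Big[2(\kappa+\rho)b_{t'}+\kappa_3d_{t'}+n^{-1/2}(3\kappa+\rho)|\nabla u_{t'}|\Big]dt'.\tag{15}$$

Since $\rho\le\sqrt n$ and $d_t\le|\nabla u_t|$, Gronwall's inequality bounds $|\nabla u_t|$ and $b_t$ everywhere by $e^{C\sqrt n}$. Also $|u_t|\le\sqrt{2n}$. By (13), in the expectations below we may therefore discard $\Omega^c$, or exchange $E$ and $\tilde E$, at a cost $O(e^{-n/2})$.

Next, $\frac d{dt}E|\nabla u_t|^2=-2E(Lu_t)^2$, so
$$E|\nabla u_t|^2\le1,\qquad\int_0^TE(Lu_t)^2dt\le\tfrac12.\tag{16}$$
Take $L^2(\nu)$ norms in (15). The semigroup is a contraction, and $\rho\le1/8$ on $\Omega$. A second use of Gronwall's inequality gives
$$\sup_{t\le T}Eb_t^2\le C\Big(n^{-1}+\int_0^TEd_t^2\,dt\Big).\tag{17}$$

#### 2. spreading of the gradient

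On $\Omega$ the form $\mathrm{Ric}-\nabla^2F$ is nonnegative, by (9). Bochner's formula (Appendix A1) and (16) then give, for large $n$,
$$\int_0^TE|\nabla^2u_t|^2dt\le1,\tag{18}$$
where the norm is the Hilbert–Schmidt norm.

Write $v=\nabla u_t=UV$. The Euclidean derivative of $v$ in the direction $UA$ has tangential part $\nabla^2u_t(UA)$ and normal part $U(AV+VA)/(2\sqrt n)$. Summed over an orthonormal basis of $A$'s, each of $|AV|^2$ and $|VA|^2$ gives at most $n|V|^2$. Hence
$$\sum_a|\nabla v_a|^2\le|\nabla^2u_t|^2+|\nabla u_t|^2.\tag{19}$$

Permute the rows $2,\dots,n$, changing the sign of one of them if this is needed to preserve the determinant. This isometry preserves $F$ and $x$, and so preserves $u_t$. The same holds for columns. Every position $a\ne(1,1)$ has an orbit of size at least $n-1$. By (16), for large $n$,
$$\sigma_a:=\tilde E|v_a|^2\le2/n\qquad(a\neq(1,1)).$$

For $y\ge0$ and $0<\sigma\le2/n$ one has
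$$y\log(y/\sigma)\ge-\sigma+y\,\mathbf 1_{\{y>n^{-1/2}\}}\log(\sqrt n/2).$$
Apply the logarithmic Sobolev inequality in (12) to $|v_a|$. It yields
$$\log(\sqrt n/2)\ \tilde E\big[|v_a|^2\mathbf 1_{\{|v_a|^2>n^{-1/2}\}}\big]\le8\tilde E|\nabla v_a|^2+\sigma_a.$$
Summing over $a\ne(1,1)$ and using (19), we find
$$Ed_t^2\le n^{-1/2}+\frac{8E|\nabla^2u_t|^2+9}{\log(\sqrt n/2)}+O(e^{-n/2}).$$
Together with (17) and (18), this proves
$$\sup_{t\le T}Eb_t^2\longrightarrow0.\tag{20}$$

#### 3. the Gaussian law

Put $\tau=\int_0^T\langle\nabla u_t,\nabla x\rangle\,dt$. Then
$$|\nabla\tau|\le\int_0^T\big(b_t+n^{-1/2}|\nabla u_t|\big)dt,$$
so $\operatorname{Var}_\nu\tau\to0$ by (12) and (20).

The Poincaré inequality also gives $Ex^2\le4+o(1)$ and
$$\frac d{dt}Eu_t^2=-2E|\nabla u_t|^2\le-\tfrac12Eu_t^2+o(1).$$
Thus $Eu_T^2\le4e^{-T/2}+o(1)$.

Since $x-u_T=-\int_0^TLu_t\,dt$, integration by parts gives
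$$E[x\phi(x)]=E[u_T\phi(x)]+E[\tau\phi'(x)].$$
The choice $\phi(x)=x$ shows that $E\tau=Ex^2-E[xu_T]$. The choice $\phi(x)=e^{i\xi x}$ then gives
$$\limsup_{n\to\infty}\big|E[xe^{i\xi x}]-i\xi\,Ex^2\,Ee^{i\xi x}\big|\le(2+4|\xi|)e^{-T/4}.$$
The left side does not depend on $T$, so it vanishes.

By (14), the laws of $X_{11}$ are tight and their moments pass to subsequential limits. In such a limit, the characteristic function $\varphi$ of $x$ satisfies $\varphi'(\xi)=-\xi\,Ex^2\,\varphi(\xi)$. Every real linear functional of the limit is therefore a centered Gaussian.

The limit is also invariant under separate phase rotations of its components. Hence the components are independent and rotation invariant. Each has two real coordinates of variance at most $4$. This proves Lemma 2. ∎

### C. Results from unitarity

From now on $\mathcal A$ contains all positions.

#### 1. the free energy

The law of $X_{11}$ is now the law considered in Lemma 2, multiplied by $e^f$ and normalized. Take a subsequence along which the law in Lemma 2 converges. By (14) and $|f(z)-f(0)|\le\kappa|z|^2/2$, the reweighted laws converge as well, together with the integrals of continuous functions of quadratic growth.

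Unitarity gives $\sum_a|X^l_a|^2=N$, and all positions are equivalent by symmetry. Hence $E|X_{11}^l|^2=1$. None of the variances in Lemma 2 can therefore be zero; call them $1/\lambda_l$.

The reweighted limit has the form (7), with $\lambda_l\ge1/8$ and unit second moments. By Sec. II B it is $\mu_f$. Since this holds for every subsequence, the law of $X_{11}$ converges to $\mu_f$.

Let $\mathcal Z_n(f)$ be the integral in (5). For $0\le t\le1$ the function $tf$ is weak, so
$$\frac d{dt}\,\frac1N\log\mathcal Z_n(tf)=E_{tf}\,f(X_{11})\longrightarrow\int f\,d\mu_{tf}.$$
These derivatives are bounded by $|f(0)|+\kappa$. Integrating in $t$ and using (8) proves Theorem 3. ∎

#### 2. the empirical law

In the setting of the Corollary, $\mu_f=\mu$ and $\mathcal Z_n(f)=e^{o(N)}$. For bounded Lipschitz $\phi$, the mean of $\int\phi\,d\hat\mu_n$ under $\nu$ tends to $\int\phi\,d\mu$. Its variance tends to zero by Lemma 1. Thus $\hat\mu_n\to\mu$ in $\nu$-probability.

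The measure $\mu$ is rotation invariant, so this remains true after multiplying $X$ by an independent uniform phase. That operation turns $\nu$ into the corresponding weighted measure on $U(n)$.

For the event $\mathcal B=\{d(\hat\mu_n,\mu)<\epsilon\}$, the Haar probability is
$$\mathbb P(\mathcal B)=\mathcal Z_n(f)\,E\big[\mathbf 1_{\mathcal B}\,e^{-N\int f\,d\hat\mu_n}\big].$$
Both $\hat\mu_n$ and $\mu$ have second moment exactly one. Among such measures, weak convergence implies convergence of the integrals of continuous functions of quadratic growth. On $\mathcal B$, therefore, $\int f\,d\hat\mu_n$ tends uniformly to $\int f\,d\mu=H(\mu|\gamma)$ as $\epsilon\to0$. The Corollary follows. ∎

#### 3. small elements

For $k=1$ we shall need the bound
$$E|X_a|^{-1}\le3.\tag{21}$$
To obtain it, put $\phi=\sqrt{s+\epsilon}$, with $s=|X_a|^2$. By (11), $\Delta\phi\ge1/(2\phi)-\sqrt s$. Since $\phi$ is a 1-Lipschitz function of $X_a$,
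$$E\Delta\phi=-E\langle\nabla F,\nabla\phi\rangle\le E|(\nabla F)_a|\le\big(N^{-1}E|\nabla F|^2\big)^{1/2}\le\kappa.$$
Here we used the equivalence of the positions. It follows that $E\phi^{-1}\le2(1+\kappa)$, and we let $\epsilon\to0$.

### D. Direct integrals for small $\alpha$

#### 1. the first moment

Let $(r_m)_{m\ge0}$ be the Poisson, geometric or Bernoulli law of mean $\alpha$, in cases (a), (b) and (c) respectively. For $\alpha\le1/2$, each of these is nonincreasing in $m$ and satisfies $r_0\ge1/2$ and $r_m\le\alpha^m$.

Let $\Pi$ be the law of a diagram with independent multiplicities of law $r$. The law in Theorem 1 is $\Pi_p=\Pi(\,\cdot\mid\sum_am_a=p)$. Under $\Pi$ the degree is Poisson, negative binomial or binomial, and Stirling's formula gives
$$\Pi\Big(\sum_am_a=p\Big)=e^{o(N)}.\tag{22}$$

Write $s=|z|^2$ and $s'=|z'|^2$. Define
$$h_m(z)=\frac{\beta^{m+1}s^me^{-\alpha s}}{m!},\qquad Z(M)=\int(dU)\prod_ah_{m_a}(X_a).$$
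By unitarity, the product of the exponential factors is the constant $e^{-\alpha N}$. For diagrams of degree $p$, equation (6) then gives
$$Z(M)=\frac{\beta^{N+p}e^{-\alpha N}n^pD(M)}{\prod_am_a!}=\frac{D(M)}{S(M)}\,e^{o(N)},\tag{23}$$
uniformly in $M$. We must therefore show that $\mathbb E_{\Pi_p}|\log Z|=o(N)$.

Each $h_m\gamma$ is a probability measure with second moment $(m+1)/\beta$. Put $w=\sum_mr_mh_m$. Then $\mu=w\gamma$ is a probability measure with second moment one. In the three cases, $w$ equals
$$\beta e^{-\alpha-\alpha s}I_0\big(2\sqrt{\alpha\beta s}\big),\qquad1,\qquad\beta e^{-\alpha s}(1-\alpha+\alpha\beta s),$$
where $I_0$ is the modified Bessel function.

The function $\log(1+|z|^2)$ has bounded second and third derivatives. So does $\log I_0(2|z|)$, which is the logarithmic Laplace transform of a bounded random vector. By scaling, the second and third derivatives of $\log w$ are $O(\alpha)$.

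For small $\alpha$, therefore, $\log w$ is weak and $\int e^{s/2}d\mu\le C$. By Theorem 3 and Sec. II B,
$$\mathbb E_\Pi Z=\int(dU)\prod_aw(X_a)=e^{o(N)}.\tag{24}$$

#### 2. the second moment

**Lemma 3.** *If $\alpha$ is below an absolute constant, then $\mathbb E_\Pi Z^2\le e^{o(N)}$.*

*Proof.* We have
$$\mathbb E_\Pi Z^2=\int(dU)(dU')\prod_aK(X_a,X'_a),\qquad K=\sum_mr_m\,h_m\otimes h_m,$$
where $(g\otimes g)(z,z')=g(z)g(z')$. Theorem 3 does not apply directly, because the Hessian of $\log K$ is unbounded when $z=0$ and $z'\to\infty$.

Write $K\preceq\tilde K$ if $\tilde K-K$ is a positive semidefinite kernel. By Appendix A3, such a replacement can only increase the integral. It suffices to find $\tilde K\succeq K$ such that $\log\tilde K$ is weak and $\tilde K\,\gamma^{\otimes2}$ has both marginals equal to $\mu$. Theorem 3 with $k=2$ then applies, and $\Phi(\log\tilde K)=0$.

*Centering.* For a symmetric kernel $R$, put $\bar R(z)=\int R(z,z')\,\mu(dz')$ and
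$$\mathcal CR=R-\bar R(z)-\bar R(z')+\int\bar R\,d\mu.$$
Testing $\mathcal CR$ against a signed measure $\ell$ is the same as testing $R$ against $\ell-\ell(\mathbb C)\mu$. Thus $\mathcal C$ preserves $\preceq$. The bounds below ensure that all these integrals converge.

Let $g_m=h_m/w$. Then $\sum_mr_mg_m=1$ and $\int g_m\,d\mu=1$, so
$$K=(w\otimes w)\Big[1+\sum_{m\ge0}r_m(g_m-1)\otimes(g_m-1)\Big].$$
We have $r_0(g_0-1)=-\sum_{m\ge1}r_m(g_m-1)$ and $r_0\ge1/2$. By Cauchy–Schwarz, the term $m=0$ is dominated by the sum of the others. Hence
$$K\preceq(w\otimes w)[1+2\,\mathcal CK_1],\qquad K_1=\sum_{m\ge1}r_m\,g_m\otimes g_m.\tag{25}$$

*Localizing.* Take a smooth $\chi$, supported in $[1/2,2]$, with $\sum_{j\ge0}\chi(2^{-j}y)=1$ for $y\ge1$. Put $\chi_j(z)=\chi(2^{-j}(1+s))$. Cauchy–Schwarz gives $1\preceq\sum_j2^{j+1}\chi_j\otimes\chi_j$, and therefore
$$K_1\preceq K_2:=K_1\sum_{j\ge0}2^{j+1}\chi_j\otimes\chi_j.\tag{26}$$
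The kernel $K_2$ vanishes unless $\frac14\le(1+s)/(1+s')\le4$.

Explicitly,
$$K_1=\frac{\sum_{m\ge1}r_m(\beta^2ss')^m/m!^2}{\omega(z)\,\omega(z')},\qquad\omega=\beta^{-1}e^{\alpha s}w\ge\tfrac12.$$
The derivatives of $1/\omega$ up to order three grow at most polynomially. Now use $r_m\le\alpha^m$, the bound $\sum_my^m/m!^2\le e^{2\sqrt y}$, and $2\sqrt{ss'}\le s+s'$. They show that $K_2$ and its derivatives up to order three are bounded by
$$C\alpha\,(1+s+s')^C\,e^{2\sqrt\alpha\,(s+s')}.\tag{27}$$

*Adding a dominating kernel.* Let
$$q=\frac{ss'}{1+s+s'}=\int_0^\infty(se^{-ts})(s'e^{-ts'})\,e^{-t}dt.$$
This kernel is positive semidefinite. So is $K_3=e^{\theta q}-1$, where $0<\theta\le1/4$ will be chosen below.

The function $q$ is a quartic polynomial divided by $1+|z|^2+|z'|^2$, so its second and third derivatives are bounded. Since $q\ge0$, the bound on its Hessian implies $|\nabla q|^2\le Cq$. Moreover $q\le s'$ everywhere, and $q\ge(s+s')/7-1$ on the support of $K_2$.

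Assume that $\sqrt\alpha\le\theta/20$. Let $\|\cdot\|_{C^3}$ denote the supremum of a function and its derivatives up to order three. Then
$$\|e^{-\theta q}\|_{C^3}\le C,\qquad\|\bar K_3\|_{C^3}\le C\theta,\qquad\|\bar K_2\|_{C^3}\le C\alpha,\qquad\|e^{-\theta q}K_2\|_{C^3}\le C_\theta\,\alpha,\tag{28}$$
where $C$ is absolute and $C_\theta$ depends only on $\theta$. These four bounds are justified in order as follows.

1. The first follows from $|\nabla q|^2\le Cq$ and the bounds on the higher derivatives of $q$.
2. The kernel $K_3$ and its derivatives up to order three are at most $C\theta(1+s')^2e^{\theta s'}$, and $\int e^{s'/2}d\mu\le C$.
3. In (27) we may use $s\le3+4s'$, and then integrate over $z'$.
4. The last follows from (27) and the lower bound on $q$, because $2\sqrt\alpha\le\theta/10$.

Now define
$$\tilde K=(w\otimes w)\big[1+\mathcal C(2K_2+K_3)\big].$$
By (25) and (26), $K\preceq\tilde K$. The centering makes both marginals equal to $\mu$. Since $1+K_3=e^{\theta q}$, the bounds (28) give
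$$\tilde K=(w\otimes w)\,e^{\theta q}(1+\zeta),\qquad\|\zeta\|_{C^3}\le C\theta+C_\theta\,\alpha.$$
Choose $\theta$ small, and then $\alpha$ small. The kernel $\tilde K$ is then positive, and $\log\tilde K$ is weak. ∎

#### 3. individual diagrams

Define a probability law on diagrams by $Q(M)=\Pi(M)Z(M)/\mathbb E_\Pi Z$. Jensen's inequality, (24) and Lemma 3 give
$$0\le H(Q|\Pi)\le\log\frac{\mathbb E_\Pi Z^2}{(\mathbb E_\Pi Z)^2}=o(N).$$
Consequently
$$\mathbb E_Q\log Z=H(Q|\Pi)+\log\mathbb E_\Pi Z=o(N).\tag{29}$$

By (22), also $H(\Pi_p|\Pi)=o(N)$. Apply Marton's inequality (Appendix A4) to both laws. It provides a coupling of $M\sim\Pi_p$ and $M'\sim Q$ with
$$\sum_a\mathbb P(m_a\ne m'_a)=o(N).\tag{30}$$

Given $(M,M')$, draw $X$ with density $\prod_ah_{m'_a}(X_a)/Z(M')$. The marginal law of $X$ is then $\nu$, for the weak function $f=\log w$. Conditionally on the two diagrams, $Z(M)/Z(M')$ is the mean of $\prod_ah_{m_a}(X_a)/h_{m'_a}(X_a)$. By Jensen's inequality,
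$$\mathbb E\log Z(M)-\mathbb E\log Z(M')\ge\sum_a\mathbb E\big[\log h_{m_a}(X_a)-\log h_{m'_a}(X_a)\big].\tag{31}$$

We claim that the logarithms on the right have uniformly bounded second moments. We have
$$|\log h_m(z)|\le C(1+m^2+s+\log^2s).$$
The terms involving $s$ are controlled by (14) and (21). The $j$-th factorial moment of $m_a$ is at most $j!\,(p/N)^j$, since its law is binomial, beta-binomial or Bernoulli in the three cases.

Given $X$, the law of $m_a'$ is proportional to $r_m(\beta|X_a|^2)^m/m!$. As $r_m$ is nonincreasing, its $j$-th factorial moment is at most $(\beta|X_a|^2)^j$. Another use of (14) proves the claim.

The summand in (31) vanishes when $m_a=m'_a$. By Cauchy–Schwarz and (30), the right side of (31) is at least
$$-C\sum_a\mathbb P(m_a\ne m'_a)^{1/2}=-o(N).$$
With (29), this gives $\mathbb E_{\Pi_p}\log Z\ge-o(N)$.

In the other direction, (22) and (24) give
$$\mathbb E_{\Pi_p}\log^+Z\le\log(1+\mathbb E_{\Pi_p}Z)=o(N).$$
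Hence $\mathbb E_{\Pi_p}|\log Z|=o(N)$. Theorem 1 follows from (23) and (6). ∎

### E. Direct integrals for large $\alpha$

Near a real Hadamard matrix, about half of the directions in $U(n)$ leave all the moduli unchanged to first order. This degeneracy is familiar from the study of the defect of a unitary matrix [14]. We show that it makes $D(M)$ larger than $S(M)$.

In this subsection we work on $U(n)$. Constants are absolute, and $n$ is large in terms of $\alpha$.

#### 1. a trial measure

By Appendix A5 there is a real Hadamard matrix of order $n'\le n$, with $n'/n\to1$. Normalize it to be orthogonal, and add an identity block to obtain an $n\times n$ orthogonal matrix $O$.

Put $\delta=\alpha^{-1/4}\le1/2$. Choose $W_1$ uniformly among real symmetric matrices of norm at most $\delta$. Independently, choose $W_2$ uniformly among real antisymmetric matrices of norm at most $\delta^2$. Set $W=iW_1+W_2$ and $U=Oe^W$.

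The exponential map is injective on $\|W\|\le1$, where its Jacobian is at least $(\sin1)^N$. Its Jacobian is at most one everywhere, and the set $\|W_1\|,\|W_2\|\le\pi$ maps onto $U(n)$. Comparing volumes, the density of $U$ with respect to Haar measure is at most
$$C^N\delta^{-n(n+1)/2}\,\delta^{-n(n-1)}\le C^N\alpha^{3N/8}.\tag{32}$$

Let $Y$ be a real random matrix with $\|Y\|\le\epsilon$, whose law is invariant under orthogonal conjugation. For a position $(i,j)$ in the Hadamard block,
$$(OY)_{ij}=O_{ij}Y_{jj}+\sum_{l\ne j}O_{il}Y_{lj}.$$
The vector $(Y_{lj})_{l\ne j}$ is rotation invariant and has length at most $\epsilon$. Hence $\sqrt n\,(OY)_{ij}$ has $L^8$ norm at most $C\epsilon$.

Apply this to the entrywise parts $\operatorname{Re}e^W-1$ and $\operatorname{Im}e^W$, whose norms are at most $C\delta^2$ and $C\delta$. In the block, $\sqrt n\,O_a=\pm(1+o(1))$. Thus $s_a=n|U_a|^2$ satisfies $\mathbb E(s_a-1)^4\le C\delta^8$, and so
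$$\mathbb E(s_a-1)^2\le C/\alpha,\qquad\mathbb P(s_a<\tfrac12)\le C/\alpha^2.\tag{33}$$

#### 2. smoothing the logarithm

To control the elements near zero, run the heat flow for time $t=1/\alpha$. This preserves the bound (32). We claim that
$$e^{t\Delta}\log s\ge\max(\log s,\ \log t-1)-2t.\tag{34}$$

For $0<\epsilon\le t$, let $\psi_\epsilon(s)$ equal $\log s$ when $s\ge\epsilon$, and $\log\epsilon+s/\epsilon-1$ when $s\le\epsilon$. This function has a Lipschitz first derivative. By (11), $(\partial_\epsilon-\Delta)\psi_\epsilon$ equals $2-2/n$ for $s>\epsilon$, and is nonpositive for $s<\epsilon$. Therefore
$$\psi_t\le e^{(t-\epsilon)\Delta}\psi_\epsilon+2t.$$
Letting $\epsilon\to0$ proves (34), since $\psi_t\ge\max(\log s,\log t-1)$.

For $s\ge1/2$ we have $\log s\ge(s-1)-2(s-1)^2$. By unitarity, the sum of $s_a$ over the Hadamard block is at least $N-2n(n-n')=N-o(N)$. Each of the $o(N)$ positions outside the block contributes at least $\log t-1-2t$. Combining (33) and (34), after the heat flow we have
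$$\sum_a\mathbb E\log s_a\ge-CN/\alpha.$$

Finally, permute the rows and the columns at random. This also preserves (32), and it gives $\mathbb E\log s_a\ge-C/\alpha$ at every position.

#### 3. comparison with the hypersphere

For every diagram of degree $p$, the density bound (32) and Jensen's inequality now give
$$\log\big(n^pD(M)\big)\ge-N\big(\tfrac38\log\alpha+C\big).\tag{35}$$

For the sphere, use the inequalities
$$\log m!\le(m+\tfrac12)\log(m+1)-m,\qquad\log(m+1)\le\log\beta+\frac{m-\alpha}\beta.$$
Under the hypothesis of Theorem 2 they give
$$\sum_a\log m_a!\le N\big[(\alpha+\tfrac12)\log\beta-\alpha+2\big]+o(N).$$
By (6),
$$\log\big(n^pS(M)\big)\le-N\big(\tfrac12\log\beta-2\big)+o(N).$$
Subtracting this from (35) proves the inequality in Theorem 2.

In case (a), the sum $\sum_a(m_a-p/N)^2$ has mean $p(1-1/N)$. Its variance is at most $2p^2/N$, because the coincidences between pairs of the $p$ chosen positions are pairwise independent. Chebyshev's inequality gives the last assertion of the theorem. ∎

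## IV. Conclusion

For small $\alpha$, the hypersphere gives the correct exponential rate for almost every direct integral of degree $\alpha n^2$. For large $\alpha$ and randomly chosen indices it does not, because a neighborhood of a real Hadamard matrix already contributes more. The same computation gives the free energy and the local large deviation rate for weak weights on the matrix elements.

We have not estimated $\alpha_0$, located the value of $\alpha$ at which the agreement ends, or found the exact rate beyond it. Nor does the proof give a criterion for deciding whether a particular diagram obeys (3).

## Appendix A: Standard Results

**A1. Curvature.** With the metric $\operatorname{Re}\operatorname{Tr}A^\dagger B$, the Ricci curvature of $SU(n)$ is $n/2$ [15]. That of $\mathcal G$ is therefore $1/2$. For smooth $F$ and $u$, and $\nu\propto e^F(dU)$, the integrated Bochner formula [16] reads
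$$E(Lu)^2=E|\nabla^2u|^2+E\,(\mathrm{Ric}-\nabla^2F)(\nabla u,\nabla u).$$

**A2. The Bakry–Émery criterion** [16]. Suppose that $\mathrm{Ric}-\nabla^2\tilde F\ge1/4$ on a compact connected manifold. Then the probability measure proportional to $e^{\tilde F}$ satisfies (12). A 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/8}$.

On $\mathcal G$ the conclusions extend to a continuous $\frac14$-semiconcave $\tilde F$, meaning that $\tilde F-t^2/8$ is concave along geodesics of unit speed. Indeed, averaging over left translations gives smooth uniform approximations with Hessian at most $1/4$.

**A3. Kernels.** By Schur's theorem, sums and pointwise products of positive semidefinite kernels are positive semidefinite. If $0\preceq K\preceq\tilde K$, expanding $\tilde K=K+(\tilde K-K)$ shows that
$$\prod_a\tilde K(X_a,X'_a)-\prod_aK(X_a,X'_a)$$
is positive semidefinite. For continuous kernels, its integral against $(dU)(dU')$ is therefore nonnegative.

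**A4. Marton's inequality** [17]. Let $\Pi$ be a product of $N$ probability measures on a countable set. Any probability measure $Q$ on the product space can be coupled with $\Pi$ so that the expected number of differing coordinates is at most $\sqrt{NH(Q|\Pi)/2}$.

**A5. Hadamard matrices and the exponential map.** A real Hadamard matrix of order $\ell+1$ exists for every prime $\ell\equiv3\pmod4$ [18]. By the prime number theorem in arithmetic progressions, the largest such order not exceeding $n$ is $n-o(n)$.

At a point of $\mathfrak u(n)$ with eigenvalues $i\vartheta_j$, the Jacobian of the exponential map is
$$\prod_{j<l}\left(\frac{\sin\frac12(\vartheta_j-\vartheta_l)}{\frac12(\vartheta_j-\vartheta_l)}\right)^2.$$
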